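\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\rb}{\mathbb{R}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\PW}{\W\W^{+}}
\newcommand{\PZ}{\Z^{\top+}\Z^{\top}}
\DeclareMathOperator{\supp}{supp}

\title{Max-Plus Value Iteration with Unknown Dictionaries\\ for Factored State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bach (2019) showed that max-plus reduced value iteration solves a deterministic Markov decision process (MDP) within $2\eta/(1-\gamma)$, given two dictionaries that approximate the optimal value function within $\eta$. He proposed to find such dictionaries greedily in factored state spaces, without a guarantee. We obtain the error $\eta/(1-\gamma)$ \emph{without knowing the dictionaries}, provided each atom depends on at most $k$ of the $d$ state variables. These variables may differ between atoms, and the dynamics are arbitrary. With $q$ cells per variable, the method reads the MDP at $q^{2k}\,\mathrm{poly}(k)\log q\log d$ states and keeps a number of atoms that is independent of $d$. An iteration takes time $(kq)^{O(k)}d\log d$ per action, although the candidate atoms number more than $\binom dk q^k$. The result extends to stochastic MDPs, and lower bounds show that the numbers of states and of atoms are close to the best possible.
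\end{abstract}

\section{Introduction}

The cost of value iteration is exponential in the number of state variables of a Markov decision process (MDP). Max-plus methods~\cite{fm,agl} replace it by an iteration on the coefficients of two dictionaries of functions. For deterministic discounted MDPs, Bach~\cite[Prop.~1]{bach} proved that this iteration is a contraction. He also proved that its limit is within $2\eta/(1-\gamma)$ of the optimal value function $V_\ast$ whenever both dictionaries approximate $V_\ast$ within $\eta$.

This result requires the dictionaries to be supplied. If $V_\ast$ depends on $k$ variables out of $d$, small dictionaries exist, but one has to know the variables; allowing for every choice multiplies their size by $\binom dk$. Bach proposed a matching pursuit to discover them and left guarantees open. The difficulty is that only $V_\ast$ is assumed to be simple. The iterates may depend on all variables and must be compressed at every step, and a compression that amplifies errors by a factor $1/\gamma$ already cancels the contraction.

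In this paper we construct a compression with Lipschitz constant one that adapts to all choices of variables at once, and that can be computed without enumerating them. The setting is described in Section~\ref{sec:mdp}, and our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:main}, we state the main result (Theorem~\ref{thm:main}). It gives the conclusions of \cite[Prop.~1]{bach}, with half the error, simultaneously for all dictionaries whose atoms depend on at most $k$ variables. It covers stochastic MDPs and needs no pass over the state space.
\item In Section~\ref{sec:approx}, we deduce the rate $n^{-1/k}$ that \cite{bach} obtains on the condition that the relevant variables can be found.
\item In Section~\ref{sec:greedy}, we present the algorithm, a matching pursuit in which several low-dimensional problems vote on the next variable.
\item In Section~\ref{sec:lower}, we give lower bounds on the number of simulator calls, the number of atoms and the horizon factor.
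\end{itemize}

\section{Markov Decision Processes}
\label{sec:mdp}

Let $\S$ and $\A$ be finite sets of states and actions, with rewards $r(s,a)\in[0,1]$, transition probabilities $p(s'|s,a)$ and discount factor $\gamma\in[0,1)$. The horizon is $\tau=(1-\gamma)^{-1}$. The Bellman operator
\[
\textstyle TV(s)=\max_{a\in\A}\big\{r(s,a)+\gamma\sum_{s'}p(s'|s,a)V(s')\big\}
\]
is a $\gamma$-contraction for $\|\cdot\|_\infty$, and its fixed point satisfies $0\leqslant V_\ast\leqslant\tau$.

\paragraph{Access to the MDP.} A \emph{simulator call} at a pair $(s,a)$ of our choice returns $r(s,a)$ and a successor drawn from $p(\cdot|s,a)$. The MDP is deterministic if this successor is not random. Running times count arithmetic operations, comparisons and memory accesses outside the simulator.

\paragraph{Factored state spaces.} We take $\S=\S_1\times\cdots\times\S_d$. Each factor is partitioned into $q\geqslant2$ nonempty \emph{cells}, numbered by $[q]=\{1,\dots,q\}$, and the cell of a point is found in unit time. Cells may be singletons. We fix $k\in[d]$ and write
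\[
n=q^k,
\]
which is the number of cells of a grid on $k$ known variables. A function on $\S$ is \emph{$k$-local} if its value is determined by the cells of some set of at most $k$ coordinates.

A \emph{box} $C\subset\S$ is obtained by prescribing the cell of each coordinate in a set $\supp C\subset[d]$. Its \emph{order} is $|\supp C|$. We denote by $\B$ the set of boxes of order at most $k$, including $\S$ itself. A box is identified with the atom equal to $0$ on it and to $-\infty$ elsewhere.

Our assumptions will bear on $V_\ast$ only, and they do not restrict the dynamics. Indeed, take any transitions, any function $V$, and any $g\geqslant0$ with $\min_a g(s,a)=0$ for all $s$. The rewards $V(s)-\gamma\sum_{s'}p(s'|s,a)V(s')-g(s,a)$ make $V$ the optimal value function, and an affine change brings them into $[0,1]$.

\section{Reduced Value Iteration with Unknown Dictionaries}
\label{sec:main}

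\subsection{Given dictionaries}

An atom is a function $\S\to\rb\cup\{-\infty\}$ that is not identically $-\infty$. In the notation of~\cite{bach}, two finite sets of atoms $\W$ and $\Z$ define the projections
\begin{align*}
\PW F(s)&=\max_{w\in\W}\big\{w(s)+\min_{s'}[F(s')-w(s')]\big\},\\
\PZ F(s)&=\min_{z\in\Z}\big\{-z(s)+\max_{s'}[F(s')+z(s')]\big\}.
\end{align*}
Both are monotone and commute with the addition of constants, and $\PW F\leqslant F\leqslant\PZ F$. The hypothesis of \cite[Prop.~1]{bach} is
\begin{equation}\label{eq:H}
\|\PW V_\ast-V_\ast\|_\infty\leqslant\eta,\qquad\|\PZ V_\ast-V_\ast\|_\infty\leqslant\eta ,
\end{equation}
and the conclusion is that the fixed point of $\PW\PZ T$ lies within $2\eta\tau$ of $V_\ast$. Our starting point is that the projections need not be computed, because any function between them will do (see proof in App.~\ref{app:sandwich}).

\begin{proposition}\label{prop:sandwich}
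Assume \eqref{eq:H}, for any MDP and any dictionaries, and let $\epsilon\geqslant0$. If
$\PW TV_t-\epsilon\leqslant V_{t+1}\leqslant\PZ TV_t+\epsilon$ for all $t$, then
\[
\|V_t-V_\ast\|_\infty\leqslant(\eta+\epsilon)\tau+\gamma^t\|V_0-V_\ast\|_\infty .
\]
In particular, the fixed point of $\PW\PZ T$ is within $\eta\tau$ of $V_\ast$, and this bound can be attained.
\end{proposition}

\subsection{Main result}

We now remove the knowledge of $\W$ and $\Z$. The construction is in Section~\ref{sec:greedy} and the proof in App.~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1/2]$. From $k$, $\delta$ and the cells alone, one can draw a set $K\subset\S$ with
\[
|K|=O\big(k^4\,n^2\log(kq)\log(d/\delta)\big),
\]
and an operator $\Pi$ on $\rb^\S$ that reads its argument only on $K$, such that with probability at least $1-\delta$ the following statements hold for all MDPs on $\S$ simultaneously.

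(a) The operator $\Pi T$ is a $\gamma$-contraction, and so has a unique fixed point $V_\infty$.

(b) If \eqref{eq:H} holds for \emph{some} dictionaries of $k$-local atoms, of any size, then
\[
\|V_\infty-V_\ast\|_\infty\leqslant\frac{\eta}{1-\gamma},
\]
and the iterates $V_t=(\Pi T)^t0$ satisfy $\|V_t-V_\ast\|_\infty\leqslant(\eta+\gamma^t)\tau$.

(c) For every $F\in\rb^\S$, the function $\Pi F$ is a max-plus combination of at most $2(8k^2)^kn$ boxes of $\B$. This combination is computed from the values of $F$ on $K$ in time
\[
(2k)^{O(k)}\,(n^2\log q+nd)\log(d/\delta),
\]
and is then evaluated at any state in time $(2k)^{O(k)}$.
\end{theorem}

All hidden constants are absolute, and $\eta$ is not an input.

\paragraph{Algorithmic complexity.} For a deterministic MDP, compilation consists of one simulator call at each pair in $K\times\A$. As in~\cite{bach}, it does not depend on $\gamma$ or on the target precision. An iteration evaluates $V_t$ at the stored successors and applies $\Pi$, in time $(2k)^{O(k)}(|\A|n^2\log q+nd)\log(d/\delta)$. After $\lceil\tau\log(1/\varepsilon)\rceil$ iterations, the error is at most $(\eta+\varepsilon)\tau$.

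The table below compares the guarantees when $V_\ast$ depends on $k$ variables, for constant $\delta$. Its first two rows refer to compilation by enumeration of the transitions; note that $|\S|\geqslant q^d$.

\begin{center}\small
\begin{tabular}{|l|l|l|l|}
\hline
 & States read & Atoms & Error\\
\hline
\cite{bach}, variables known & $|\S|$ & $n$ & $2\eta\tau$\\
\cite{bach}, variables unknown & $|\S|$ & $\binom dk n$ & $2\eta\tau$\\
Theorem~\ref{thm:main}, variables unknown & $O(k^4n^2\log(kq)\log d)$ & $2(8k^2)^kn$ & $\eta\tau$\\
\hline
\end{tabular}
\end{center}

\paragraph{Extensions.} Max-plus linearity of $T$ is never used, so stochastic MDPs only require sampling. Let $T_N$ be the Bellman operator on $K$ in which each expectation is replaced by the average over $N$ independent successors, drawn once (see proof in App.~\ref{app:main}).

\begin{proposition}\label{prop:stoch}
Under the hypothesis of Theorem~\ref{thm:main}(b), let $N\geqslant\frac{\tau^2}{2\varepsilon^2}\log\frac{2|\A||K|}{\delta}$. With probability at least $1-2\delta$, the iterates $V_{t+1}=\Pi T_NV_t$, $V_0=0$, satisfy $\|V_t-V_\ast\|_\infty\leqslant(\eta+\varepsilon+\gamma^t)\tau$ for all $t$.
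\end{proposition}

As in~\cite{bach}, one may also replace $T$ by $T^\rho$, which is a $\gamma^\rho$-contraction with the same fixed point. The error becomes $\eta/(1-\gamma^\rho)$. For deterministic MDPs, compilation then follows all $|\A|^\rho$ action sequences from each state of $K$.

\section{Approximation by Local Atoms}
\label{sec:approx}

For $\W=\Z=\B$, the two projections are the envelopes
\[
\underline F(s)=\max_{C\in\B,\,C\ni s}\ \min_CF,\qquad
\overline F(s)=\min_{B\in\B,\,B\ni s}\ \max_BF .
\]
They are at least as accurate as the projections on any local dictionaries (see proof in App.~\ref{app:local}).

\begin{proposition}\label{prop:local}
Suppose that each atom of $\W$ and $\Z$ depends on at most $k$ coordinates, and changes by at most $\omega$ when these coordinates move within their cells. Then, for all $F$,
\[
\PW F\leqslant\underline F+\omega,\qquad \overline F\leqslant\PZ F+\omega .
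\]
For $k$-local atoms, this holds with $\omega=0$.
\end{proposition}

Theorem~\ref{thm:main} therefore also competes with the distance functions on subsets of at most $k$ variables from \cite[Sec.~4.2]{bach}, with $\eta+\omega$ in place of $\eta$.

\paragraph{Covering numbers.} Suppose that the cells have diameter at most $\Delta$, and that $\|V_\ast-f\|_\infty\leqslant\zeta$ for a function $f$ of $k$ unknown coordinates. Let $f$ be $\theta$-H\"older with constant $L$ for the $\ell_\infty$ product metric. The $n$ boxes supported on these coordinates satisfy \eqref{eq:H} with $\eta=2\zeta+L\Delta^\theta$. On a fine grid of $[0,1]^d$ we can take $\Delta=1/q$, and so
\[
\|V_\infty-V_\ast\|_\infty\leqslant\tau\big(2\zeta+L\,n^{-\theta/k}\big).
\]
This is the rate of \cite[Sec.~4.1]{bach} for known variables. It is now reached without that knowledge, in time nearly linear in $d$.

\paragraph{Local variable selection.} The variables may change from one region to another. For example, if $V$ is computed by a decision tree of depth $k$ whose nodes each read the cell of one coordinate, then $\underline V=V=\overline V$. Such a function can involve $q^{k-1}$ or more variables in total. When $q$ is a power of two, the theorem likewise competes with every dyadic partition whose sets each constrain at most $k$ coordinates, to intervals of length at least $1/q$.

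\section{Greedy Selection by Matching Pursuit}
\label{sec:greedy}

By Props.~\ref{prop:sandwich} and~\ref{prop:local}, we need a sparse function between $\underline F$ and $\overline F$, for an arbitrary $F$. We first show that one exists, and then how to find one quickly.

\subsection{Pursuit with exact selection}

For $\W=\Z=\B$, the operator of~\cite{bach} reads
\[
\PW\PZ F(s)=\max_{C\in\B,\,C\ni s}\alpha^\circ(C),\qquad
\alpha^\circ(C)=\min_{B\in\B,\,B\cap C\neq\emptyset}\ \max_BF .
\]
Let $B(C)$ attain the minimum. A sub-box of $C$ can only have a larger coefficient if it avoids $B(C)$, which suggests growing a tree from the root $\S$. The children of a node $C$ of order less than $k$ are obtained by adding one prescription that contradicts $B(C)$, on a coordinate outside $\supp C$ (see proof in App.~\ref{app:exact}).

\begin{proposition}\label{prop:exact}
This tree has at most $\sum_{j=0}^k(k(q-1))^j$ nodes, and the maximum defining $\PW\PZ F$ is unchanged when restricted to them.
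\end{proposition}

However, finding $B(C)$ involves all of $\S$ and all of $\B$. We replace this search by searches in a dimension that depends only on $k$.

\subsection{Hashed coefficients}

Let $b=64k^3$, and let $m$ be the least multiple of $4k$ that is at least $192k^3\log(d^2/\delta)$. Boxes of $[q]^b$ are defined as those of $\S$, and $\D$ denotes those of order at most $k$. Thus $|\D|\leqslant(bq+1)^k$. We use a list $\Hh$ of $m$ maps $h:[d]\to[b]$ and a set $Y\subset[q]^b$ such that:
\begin{itemize}
\item[(D1)] for all $i\neq i'$, at most $m/(32k^3)$ maps of $\Hh$ have a \emph{collision} $h(i)=h(i')$;
\item[(D2)] $Y$ meets every box of $[q]^b$ of order at most $2k$.
\end{itemize}
Random choices provide both, with $|Y|=O(kn^2\log(kq))$ (Lemma~\ref{lem:design} in App.~\ref{app:design}).

Fix a representative point in each cell. For $y\in[q]^b$, let $x_h(y)$ be the state whose $i$-th coordinate is the representative of cell number $y_{h(i)}$ of $\S_i$. We set
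\[
K=\{x_h(y):h\in\Hh,\ y\in Y\},\qquad C^h=\{y\in[q]^b:x_h(y)\in C\}.
\]
For a box $C$, the set $C^h$ is either empty or a box with support $h(\supp C)$. It is nonempty if $h$ is injective on $\supp C$.

Given a table of real numbers $\beta_h(D)$, for $h\in\Hh$ and $D\in\D$, we define for $C\in\B$
\begin{align}
\alpha_h(C)&=\min\{\beta_h(D):D\in\D,\ D\cap C^h\neq\emptyset\},\label{eq:ah}\\
\alpha(C)&=\text{the $\ell_{|\supp C|}$-th smallest of }(\alpha_h(C))_{h\in\Hh},
\qquad \ell_j=\frac{3m}4-\frac{jm}{2k},\label{eq:alpha}\\
G_\beta(s)&=\max_{C\in\B,\,C\ni s}\alpha(C).\label{eq:G}
\end{align}
Here $\min\emptyset=+\infty$, and the ranks $\ell_0,\dots,\ell_k$ are integers in $[m/4,3m/4]$. The rank decreases with the order, so each added variable has to raise $\alpha_h$ for a fixed share of the maps in order to be useful. The operator of Theorem~\ref{thm:main} is
\begin{equation}\label{eq:Pi}
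\Pi F=G_\beta\qquad\text{with}\qquad\beta_h(D)=\max_{y\in Y\cap D}F(x_h(y)).
\end{equation}

More generally, we call a table \emph{$\epsilon$-admissible for $F$} if, for all $h\in\Hh$ and all intersecting $D,D'\in\D$,
\begin{equation}\label{eq:adm}
\min_{D'}F\circ x_h-\epsilon\ \leqslant\ \beta_h(D)\ \leqslant\ \max_{D}F\circ x_h .
\end{equation}
The table in \eqref{eq:Pi} is $0$-admissible, since $Y$ meets $D\cap D'$ by (D2). Admissibility places $G_\beta$ between the envelopes (see proof in App.~\ref{app:between}).

\begin{proposition}\label{prop:between}
Assume (D1). Then $G_\beta$ is finite for every table $\beta$. If $\beta$ is $\epsilon$-admissible for $F$, then $\underline F-\epsilon\leqslant G_\beta\leqslant\overline F$.
\end{proposition}

\subsection{Selection by votes}

Formula \eqref{eq:G} still ranges over all of $\B$. We compute it by growing a tree from the root $\S$, with the following steps at each node $C$.
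\begin{enumerate}
\item For each $h$ with $C^h\neq\emptyset$, find a minimizer $D_h(C)$ in \eqref{eq:ah} by scanning $\D$. Compute $\alpha(C)$.
\item Each such $h$ \emph{votes} for all $i\in[d]$ with $h(i)\in\supp D_h(C)$. Let $J(C)$ be the set of $i\notin\supp C$ that receive at least $m/(4k)$ votes.
\item If $C$ has order less than $k$, create one child for each $i\in J(C)$ and each cell of $\S_i$, by adding this prescription to $C$.
\end{enumerate}
Few variables are selected, and nothing is lost (see proof in App.~\ref{app:votes}).

\begin{proposition}\label{prop:votes}
Assume (D1), and let $\beta$ be any table.

(a) For every $C\in\B$, $|J(C)|<8k^2$.

(b) If $C,C'\in\B$, $C'\subset C$ and $\alpha(C')>\alpha(C)$, then $\supp C'$ meets $J(C)$.

(c) The tree has at most $2(8k^2)^kn$ nodes, and at most $2(8k^2)^k$ of them contain a given state. The maximum in \eqref{eq:G} is unchanged when restricted to the nodes.
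\end{proposition}

\paragraph{Sequential simulator calls.} If the simulator remains available during the iterations, an admissible table can be built by bisection. The number of calls then becomes linear in $n$, at the price of a factor $\tau$ (see proof in App.~\ref{app:seq}).

\begin{proposition}\label{prop:seq}
Assume (D1), and let $\varepsilon\in(0,1/2]$. For a deterministic MDP satisfying the hypothesis of Theorem~\ref{thm:main}(b), one can compute a combination $V$ of at most $2(8k^2)^kn$ boxes with $\|V-V_\ast\|_\infty\leqslant(\eta+\varepsilon)\tau$. This takes $|\A|\,n\,\Lambda$ simulator calls and time $(n^2+|\A|nd)\Lambda$, where $\Lambda=(2k)^{O(k)}\tau\log^2(\tau/\varepsilon)\log(d/\delta)$.
\end{proposition}

\paragraph{Related work.} The two projections come from Akian, Gaubert and Lakhoua~\cite{agl}, who also evaluate the dynamics at points where a basis function and a test function touch. The importance of non-expansive approximation goes back to Gordon~\cite{gordon}. With a given dictionary, \cite{lb} bounds the error of a one-sided projected equation for stochastic MDPs, and \cite{lk} proves convergence of sample-based max-plus iterations. Both have a cost at least linear in the size of the dictionary. Adaptive max-plus schemes appear in~\cite{bb} and, around optimal trajectories, in~\cite{agliu,aglq}. To our knowledge, none of these works gives a uniform guarantee for variable selection.

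Planners that only assume a linear representation of $V_\ast$~\cite{ss,weisz} have bounds that grow with the number of features, which is at least $\binom dk$ here. Xie and Jiang~\cite{xj} obtain sample sizes logarithmic in the size of a function class by comparing candidates in pairs on a common partition. Boxes of order $2k$ play a similar role for us, but their method enumerates the class. Efroni et al.~\cite{efroni} handle $k$ relevant factors with a sample size logarithmic in $d$ and with trajectory access only. They assume factorized dynamics and enumerate subsets of factors.

Our combinatorial tools have classical origins. The branching in Prop.~\ref{prop:exact} is the counting argument of Erd\H{o}s and Lov\'asz~\cite{el}, familiar from hitting-set algorithms. Hashing coordinates is standard for universal sets~\cite{nss} and for testing and learning juntas~\cite{fkrss,bc}. Decoding by counting comes from group testing~\cite{ks}, and the elimination step in App.~\ref{app:seq} resembles saddle-point search~\cite{saddle}. Exact junta learners do not apply here, because $TV_t$ is not a junta. What is new is the operator \eqref{eq:ah}--\eqref{eq:Pi}, which is non-expansive on all functions and is computed exactly by the pursuit.

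\section{Lower Bounds}
\label{sec:lower}

In this section $\S=[q]^d$, the cells are singletons, and MDPs are deterministic. Let $\mathcal M$ be the class of MDPs with two actions whose optimal value function depends on at most $k$ coordinates. On $\mathcal M$, Theorem~\ref{thm:main} gives $V_\infty=V_\ast$. Randomized algorithms must succeed with probability $2/3$ on every instance, and calls are counted in the worst case (see proof in App.~\ref{app:lower}).

\begin{proposition}\label{prop:lower}
(a) Let $d\geqslant2k$ and $\gamma\geqslant1/2$. If the rewards and successors on $K\times\A$ determine $V_\ast$ with error less than $1/2$ throughout $\mathcal M$, then
\[
|K|\geqslant n^2\max\{1,\ q^{-2}\log_2(d-2k+2)\}.
\]

(b) Any algorithm with error less than $\tau/2$ on $\mathcal M$ makes at least $n/3$ calls.

(c) If $d\geqslant k^2$, there is an MDP with $\underline{V_\ast}=V_\ast=\overline{V_\ast}$ for which every max-plus combination of boxes of $\B$ with error less than $\tau/2$ has at least $(k(q-1))^k$ atoms.

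(d) Consider the MDPs with $q+1$ actions that satisfy \eqref{eq:H} with one constant atom and $\eta=d$. Any algorithm with error less than $\eta\tau/(2d)$ on them makes at least $q^d/3$ calls.
\end{proposition}

Thus the factor $n^2$ is necessary when the states are chosen in advance, and the factor $n$ of Prop.~\ref{prop:seq} is necessary in general. The number of atoms must grow as $(kq)^{\Theta(k)}$. For fixed $d$, an error linear in $\tau$ is unavoidable unless the number of calls is comparable to $|\S|$.

\section{Conclusion}

The guarantee of max-plus reduced value iteration holds against the best local dictionaries, at a cost nearly linear in the dimension and with no assumption on the dynamics. Our selection rule differs from the one in~\cite{bach}, whose behavior we have not analyzed. We have not optimized the factors that depend on $k$, and they are too large for direct practical use. It would be useful to reduce them, and to treat atoms that depend on a few unknown linear forms rather than on a few coordinates.

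\appendix

\section{Approximation guarantees}

\subsection{Proof of Prop.~\ref{prop:sandwich}}
\label{app:sandwich}

Let $e_t=\|V_t-V_\ast\|_\infty$, so that $V_\ast-\gamma e_t\leqslant TV_t\leqslant V_\ast+\gamma e_t$. The projections are monotone and commute with constants, hence
\begin{align*}
V_{t+1}&\geqslant\PW V_\ast-\gamma e_t-\epsilon\geqslant V_\ast-\eta-\gamma e_t-\epsilon,\\
V_{t+1}&\leqslant\PZ V_\ast+\gamma e_t+\epsilon\leqslant V_\ast+\eta+\gamma e_t+\epsilon .
\end{align*}
Thus $e_{t+1}\leqslant\gamma e_t+\eta+\epsilon$, and the bound follows by induction. It applies to the iteration of~\cite{bach} with $\epsilon=0$, since $\PW F\leqslant\PW\PZ F\leqslant\PZ F$.

For equality, take two states that both move to the second one, with rewards $\eta\in(0,1]$ and $0$, and let $\W=\Z=\{0\}$. Then $V_\ast=(\eta,0)$ and \eqref{eq:H} holds. The reduced operator maps the constant $c$ to $\eta+\gamma c$. Its fixed point is $\eta\tau$, which is also the error at the second state. \qed

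\subsection{Proof of Prop.~\ref{prop:local}}
\label{app:local}

Fix $s$ and $w\in\W$ with $w(s)>-\infty$. Let $C\in\B$ be the box containing $s$ that is supported on the coordinates of $w$. For every $s'\in C$,
\[
w(s)+\min_{s''}[F(s'')-w(s'')]\leqslant F(s')+w(s)-w(s')\leqslant F(s')+\omega .
\]
The left side is therefore at most $\min_CF+\omega\leqslant\underline F(s)+\omega$. Maximizing over $w$ gives the first inequality. The second follows by applying the first to $\Z$ and $-F$, because $\PZ F=-\Z\Z^+(-F)$ and $\overline F=-\underline{(-F)}$. \qed

\section{Analysis of the pursuit}

Since $q\geqslant2$ and cells are nonempty, a box $C'$ is contained in a box $C$ if and only if its prescriptions extend those of $C$. Two boxes are disjoint if and only if they prescribe different cells to some coordinate.

\subsection{Proof of Prop.~\ref{prop:exact}}
\label{app:exact}

Each node has at most $k(q-1)$ children and the depth is at most $k$, which gives the count. Given $C'\in\B$, let $C$ be a deepest node containing $C'$. Suppose that $B(C)$ and $C'$ are disjoint, so that they disagree on a coordinate $i$. Since $B(C)$ meets $C$, we have $i\notin\supp C$. Then $C$ has order less than $k$, and one of its children contains $C'$, a contradiction. Hence $B(C)$ meets $C'$, and $\alpha^\circ(C')\leqslant\alpha^\circ(C)$. The term of $C'$ is thus dominated by that of $C$. \qed

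\subsection{Construction of $\Hh$ and $Y$}
\label{app:design}

\begin{lemma}\label{lem:design}
A list of $m$ independent uniform maps satisfies (D1) with probability at least $1-\delta$. A set $Y$ satisfying (D2), with $|Y|\leqslant\lceil n^2(2k\log(bq)+1)\rceil$, can be found in expected time $(2k)^{O(k)}n^2\log q$.
\end{lemma}

\begin{proof}
For fixed $i\neq i'$, the number of collisions is binomial with mean $\mu=m/(64k^3)$. By Chernoff's bound, it exceeds $2\mu$ with probability at most $e^{-\mu/3}\leqslant\delta/d^2$. A union bound over pairs gives (D1).

Since $b\geqslant2k$, it suffices for (D2) to meet the boxes of order exactly $2k$. There are at most $(bq)^{2k}$ of them, each of uniform measure $n^{-2}$. The stated number of independent uniform points misses one of them with probability at most $1/e$. We check the property by listing the patterns of $Y$ on each of the $\binom b{2k}$ supports, and draw again if it fails.
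\end{proof}

\subsection{Proof of Prop.~\ref{prop:between}}
\label{app:between}

Let $B,C\in\B$ intersect. Then $B\cap C$ is a box of order at most $2k$. By (D1), at most $\binom{2k}2m/(32k^3)\leqslant m/16$ maps fail to be injective on its support. For every other $h$, the set $B^h\cap C^h=(B\cap C)^h$ is nonempty, so $B^h\in\D$ and
\begin{equation}\label{eq:good}
\alpha_h(C)\leqslant\beta_h(B^h).
\end{equation}
There are at least $15m/16$ such maps, which exceeds every rank $\ell_j$. Taking $B=\S$ shows that $\alpha(C)$ is finite. Since $\S\in\B$ contains every state, $G_\beta$ is finite.

Now let $\beta$ be $\epsilon$-admissible. As $x_h(B^h)\subset B$, the right side of \eqref{eq:good} is at most $\max_BF$. Hence $\alpha(C)\leqslant\max_BF$ whenever $B$ and $C$ intersect. Applying this to all $B,C\ni s$ gives $G_\beta(s)\leqslant\overline F(s)$.

For the lower bound, if $C^h\neq\emptyset$, then \eqref{eq:adm} with $D'=C^h$ gives $\alpha_h(C)\geqslant\min_CF-\epsilon$. This is also true when $C^h=\emptyset$. Hence $\alpha(C)\geqslant\min_CF-\epsilon$, and $G_\beta\geqslant\underline F-\epsilon$. \qed

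\subsection{Proof of Prop.~\ref{prop:votes}}
\label{app:votes}

(a) Suppose that $J(C)$ contains a set $J'$ of $8k^2$ coordinates. Together they receive at least $8k^2\cdot m/(4k)=2km$ votes. On the other hand, a map $h$ votes for the preimages of at most $k$ elements of $[b]$. A preimage with $u$ elements in $J'$ contains $\binom u2$ colliding pairs of $J'$, and $u\leqslant1+\binom u2$. So the number of votes that $h$ casts in $J'$ is at most $k$ plus its number of collisions within $J'$. Summing over $h$ and using (D1), the total is at most
\[
km+\binom{8k^2}{2}\frac m{32k^3}<2km,
\]
a contradiction.

(b) Let $I=\supp C'\setminus\supp C$ and $j=|I|$. We have $j\geqslant1$ because $C'\neq C$. By \eqref{eq:alpha}, at least $\ell_{|\supp C|}$ maps satisfy $\alpha_h(C)\leqslant\alpha(C)$. Since $\alpha(C')>\alpha(C)$, fewer than $\ell_{|\supp C'|}$ maps satisfy $\alpha_h(C')\leqslant\alpha(C)$. The two ranks differ by $jm/(2k)$, so more than $jm/(2k)$ maps satisfy
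\begin{equation}\label{eq:raise}
\alpha_h(C)\leqslant\alpha(C)<\alpha_h(C').
\end{equation}
Discard those under which an element of $I$ collides with another element of $\supp C'$. By (D1), this removes at most $jk\cdot m/(32k^3)\leqslant jm/(4k)$ maps, and more than $jm/(4k)$ remain.

Let $h$ be a remaining map. By \eqref{eq:raise}, $\alpha_h(C)$ is finite, so $D_h(C)$ is defined. We claim that $h$ votes for an element of $I$. Otherwise the entries $h(i)$, $i\in I$, are distinct and lie outside both $\supp D_h(C)$ and $h(\supp C)$. Take $y\in D_h(C)\cap C^h$, and for each $i\in I$ overwrite $y_{h(i)}$ with the cell that $C'$ prescribes to $i$. The new point lies in $D_h(C)\cap(C')^h$. This gives
\[
\alpha_h(C')\leqslant\beta_h(D_h(C))=\alpha_h(C),
\]
contrary to \eqref{eq:raise}. The $j$ elements of $I$ thus receive more than $jm/(4k)$ votes in total, and one of them belongs to $J(C)$.

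(c) By (a), a node has fewer than $8k^2q$ children, and fewer than $8k^2$ of them contain a given state. The depth is at most $k$, so summing geometric series gives both counts. Given $C'\in\B$, let $C$ be a deepest node containing it. If $\alpha(C')>\alpha(C)$, then $C$ has order less than $k$, and by (b) one of its children contains $C'$, which is impossible. Hence $\alpha(C')\leqslant\alpha(C)$, and the term of $C'$ in \eqref{eq:G} is dominated by that of $C$. \qed

\section{Convergence and complexity of the iterations}

\subsection{Proofs of Theorem~\ref{thm:main} and Prop.~\ref{prop:stoch}}
\label{app:main}

Take $\Hh$ and $Y$ from Lemma~\ref{lem:design}, and work on the event (D1), which does not involve the MDP. The bound on $|K|$ follows from $|K|\leqslant m|Y|$.

(a) By Prop.~\ref{prop:between}, $\Pi F$ is finite. It is obtained from the values of $F$ on $K$ through maxima, minima and order statistics, whose index sets and ranks do not depend on $F$. Hence $\Pi$ is monotone and commutes with constants. Applying $\Pi$ to $F'-c\leqslant F\leqslant F'+c$ on $K$, with $c=\max_K|F-F'|$, gives
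\begin{equation}\label{eq:nonexp}
\|\Pi F-\Pi F'\|_\infty\leqslant\max_K|F-F'|.
\end{equation}
So $\Pi T$ is a $\gamma$-contraction.

(b) The table in \eqref{eq:Pi} is $0$-admissible. Props.~\ref{prop:local} and~\ref{prop:between} give, for all $F$ and all $k$-local dictionaries,
\begin{equation}\label{eq:chain}
\PW F\leqslant\underline F\leqslant\Pi F\leqslant\overline F\leqslant\PZ F .
\end{equation}
Prop.~\ref{prop:sandwich} applies with $\epsilon=0$ and $\|V_0-V_\ast\|_\infty\leqslant\tau$. Letting $t\to\infty$ gives the bound on $V_\infty$.

(c) The number of atoms is given by Prop.~\ref{prop:votes}(c). To evaluate $\Pi F$ at a state, we visit only the nodes that contain it, in time $(2k)^{O(k)}$.

Each $y\in Y$ lies in at most $(b+1)^k$ boxes of $\D$, so the table is filled in time $(2k)^{O(k)}m|Y|$. At a node, the scans of $\D$ cost $(2k)^{O(k)}mn$, the order statistic costs $O(m)$, and the votes cost $O(kmd)$. There are at most $2(8k^2)^kn$ nodes, so the total is $(2k)^{O(k)}m(|Y|+n^2+nd)$, as claimed. \qed

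\paragraph{Stochastic transitions.} The function $V_\ast$ does not depend on the samples and takes values in $[0,\tau]$. Hoeffding's inequality and a union bound over $K\times\A$ give $\max_K|T_NV_\ast-V_\ast|\leqslant\varepsilon$, except with probability at most $2|\A||K|e^{-2N\varepsilon^2/\tau^2}\leqslant\delta$. Moreover, $\|\Pi V_\ast-V_\ast\|_\infty\leqslant\eta$ by \eqref{eq:chain}. Using \eqref{eq:nonexp},
\begin{align*}
\|V_{t+1}-V_\ast\|_\infty
&\leqslant\max_K|T_NV_t-T_NV_\ast|+\max_K|T_NV_\ast-V_\ast|+\|\Pi V_\ast-V_\ast\|_\infty\\
&\leqslant\gamma\|V_t-V_\ast\|_\infty+\varepsilon+\eta .
\end{align*}
Prop.~\ref{prop:stoch} follows by induction. \qed

\subsection{Proof of Prop.~\ref{prop:seq}}
\label{app:seq}

Let $F$ take values in $[0,\tau]$, let $\epsilon=\varepsilon/2$, fix $h$, and write $f=F\circ x_h$. We build $\beta_h$ by a recursion on triples $(\mathcal L,\mathcal U,[v_0,v_1])$, with $\mathcal L,\mathcal U\subset\D$. The invariant is
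\[
\min_{D'}f\leqslant v_1\ \text{ for } D'\in\mathcal L,\qquad \max_Df\geqslant v_0\ \text{ for } D\in\mathcal U .
\]
We start from two separate copies of $\D$ and the interval $[0,\tau]$.

If $v_1-v_0\leqslant\epsilon$, set $\lambda(D')=v_0$ for $D'\in\mathcal L$ and $\beta_h(D)=v_0$ for $D\in\mathcal U$. Otherwise let $v$ be the midpoint, start with all boxes unmarked, and scan the intersecting pairs $(D',D)\in\mathcal L\times\mathcal U$. When both boxes of a pair are unmarked, evaluate $f$ at a common point. Mark $D'$ if the value is at most $v$, and mark $D$ otherwise. Then recurse on
\begin{align*}
&(\text{marked part of }\mathcal L,\ \text{unmarked part of }\mathcal U,\ [v_0,v]),\\
&(\text{unmarked part of }\mathcal L,\ \text{marked part of }\mathcal U,\ [v,v_1]).
\end{align*}
Both calls satisfy the invariant.

After the scan, an intersecting pair has at least one marked box. If the pair is separated by the recursion, both boxes are therefore marked, so $D'$ goes to the lower interval and $D$ to the upper one. A pair that is never separated receives equal labels. In both cases $\lambda(D')\leqslant\beta_h(D)$, and the invariant at the leaves gives
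\[
\min_{D'}f-\epsilon\leqslant\lambda(D')\leqslant\beta_h(D)\leqslant\max_Df .
\]
This is \eqref{eq:adm}. There are $\lceil\log_2(\tau/\epsilon)\rceil$ levels of splitting. Each level scans at most $|\D|^2$ pairs. It makes at most $2|\D|$ evaluations, since each evaluation marks a box.

Starting from $V_0=0$, apply this construction to $F=TV_t$ for every $h$, and compute $V_{t+1}=G_\beta$ by the pursuit. All labels lie in $[0,\tau]$, so $V_t$ and $TV_t$ stay in this range. One evaluation of $f$ takes $|\A|$ simulator calls and time $|\A|(d+(2k)^{O(k)})$, up to a constant factor. By Props.~\ref{prop:sandwich}, \ref{prop:local} and~\ref{prop:between}, the error after $t=\lceil\tau\log(2/\varepsilon)\rceil$ iterations is at most $(\eta+\varepsilon)\tau$. The stated costs follow from $|\D|\leqslant(2k)^{O(k)}n$ and the cost of the pursuit in App.~\ref{app:main}. \qed

\section{Proof of Prop.~\ref{prop:lower}}
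\label{app:lower}

(a) Suppose that $K$ misses a box of order $2k$. Write this box as $B\cap B'$, where $B$ and $B'$ have order $k$ and disjoint supports. Let $V^1=\mathbf 1_B$ and $V^2=-\mathbf 1_{B'}$, with ordinary $0/1$ indicators. Choose $s^+\in B\cap B'$ and $s^-\notin B\cup B'$. From every state, action $+$ leads to $s^+$ and action $-$ leads to $s^-$.

In the first MDP, $r(s,+)=V^1(s)-\gamma$ and $r(s,-)=V^2(s)$. Then $TV^1=\max\{V^1,V^2\}=V^1$.

The second MDP is the same, except that $r(s,+)=-1$ on $B\cap B'$. Outside this box, $TV^2=\max\{V^1-2\gamma,V^2\}=V^2$, because $V^1-V^2\leqslant1\leqslant2\gamma$ there. Inside it, $TV^2=\max\{-1-\gamma,-1\}=V^2$.

The optimal value functions are thus $V^1$ and $V^2$. After replacing $r$ by $(r+1)/2$, both MDPs belong to $\mathcal M$. They agree on $K\times\A$, and their values at $s^+$ differ by $1$. Hence $K$ must meet every box of order $2k$, which gives $|K|\geqslant n^2$.

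Next, fix the first $2k-2$ coordinates in any of the $q^{2k-2}$ possible ways, and let $K'$ be the corresponding part of $K$. The sets $\{s\in K':s_i=1\}$, for $i>2k-2$, are pairwise distinct, since for $i\neq i'$ some state of $K'$ has $s_i=1$ and $s_{i'}=2$. So $2^{|K'|}\geqslant d-2k+2$, and summing over the parts gives the other bound.

(b) Consider an MDP with zero rewards, and $M$ variants that change its rewards on pairwise disjoint sets of states. Suppose that each variant has optimal value $\tau$ at some state. Let an algorithm make at most $Q$ calls. On the zero MDP, one of the $M$ sets is queried with probability at most $Q/M$. Unless this happens, the algorithm behaves identically on the corresponding variant. No output is at distance less than $\tau/2$ from both value functions. Hence $2/3\leqslant1/3+Q/M$, that is, $Q\geqslant M/3$.

We apply this with $M=n$. All transitions are self-loops, and each variant has reward $1$ on one box supported on the first $k$ coordinates.

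(c) Take $k$ disjoint groups of $k$ coordinates. Let $f(s)=1$ if every group has a coordinate different from $1$, and $f(s)=0$ otherwise. With self-loops and reward $f$, we have $V_\ast=\tau f$. Every state lies in a box of order $k$ on which $f$ is constant: fix one suitable coordinate per group if $f(s)=1$, and one suitable whole group if $f(s)=0$. Hence $\underline{V_\ast}=V_\ast=\overline{V_\ast}$.

In a combination with error less than $\tau/2$, the boxes with coefficient above $\tau/2$ are contained in $\{f=1\}$ and cover it. Such a box must fix exactly one coordinate in each group, to a value other than $1$. Consider the $(k(q-1))^k$ states that have exactly one coordinate different from $1$ in each group, and are equal to $1$ elsewhere. Each of these boxes contains only one of them, which proves the bound.

(d) Let action $a\in[q]$ move $(s_1,\dots,s_d)$ to $(s_2,\dots,s_d,a)$, and let one more action leave the state unchanged. Each of $M=q^d$ variants gives reward $1$ for staying at one particular state, and $0$ otherwise. This state has value $\tau$ and can be reached from anywhere in $d$ steps, so $\tau-d\leqslant\gamma^d\tau\leqslant V_\ast\leqslant\tau$. Thus the variants and the zero MDP satisfy \eqref{eq:H} with one constant atom and $\eta=d$. Since $\eta\tau/(2d)=\tau/2$, the argument of (b) applies. \qed

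\end{document}
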